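# The normalizing constant from a Markov chain alone – a superpolynomial lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain importance sampling (MCIS) recycles the proposals of a Metropolis–Hastings run to estimate the normalizing constant of the target. We show that no estimator based on such a run can have polynomial complexity, even for log-concave targets on which the chain has a dimension-free spectral gap. Our targets are Gaussians restricted to convex sets. For the preconditioned Crank–Nicolson algorithm, the idealized MCIS estimator has error $O(K^{-1/2})$ after $K$ steps in every dimension $d$. Nevertheless, every estimator computable from the run needs $\exp(c\log^{3/2}d)$ steps to reach accuracy $1/d$. A modification of MCIS succeeds with $\exp(C\log^2d)$ steps, whereas the original needs $e^{cd}$. A superpolynomial lower bound also holds for the Metropolis adjusted Langevin algorithm at its usual scaling.

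## 1 Introduction

A Metropolis–Hastings (MH) algorithm samples from a probability measure $\mu$ on $\mathbb R^d$ using only an unnormalized density $\rho$,
$$
\mathrm d\mu(x)=\mathcal E^{-1}\rho(x)\,\mathrm dx .
$$
The normalizing constant $\mathcal E$ is widely believed to be hard to extract from the output of the sampler. Schuster and Klebanov (2021) challenge this "folk theorem". They observe that the proposals, whether accepted or not, can be reweighted by their marginal density, and that the average weight estimates $\mathcal E$. Their limit theorems concern an idealized estimator which knows this marginal density. Among the questions they leave open are error bounds for finite runs, the behavior of the implementable estimator, and the variance of the weights for the preconditioned Crank–Nicolson algorithm (pCN).

We study how far this program can go when arbitrary computations on the whole run are allowed. Let $\gamma$ denote the standard Gaussian measure and its density, let $A\subseteq\mathbb R^d$ be an unknown convex set, and put
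$$
\rho=\mathbf 1_A\,\gamma,\qquad \mathcal E=\gamma(A),\qquad q(\cdot|x)=\mathcal N(rx,\sigma^2I_d).
$$
Two standard samplers have proposal densities of this form:

- **pCN** (Cotter et al., 2013), with a fixed $r\in(0,1)$ and $\sigma^2=1-r^2$.
- **MALA**, the Metropolis adjusted Langevin algorithm, with $r=1-\theta$ and $\sigma^2=2\theta$. We use the scaling $\theta=\ell d^{-1/3}$ of Roberts and Rosenthal (1998), with a fixed $\ell>0$.

Write $\alpha_0(x,y)=\min\{1,\gamma(y)q(x|y)/(\gamma(x)q(y|x))\}$, which equals $1$ for pCN.

**Algorithm 1.1** (MH for a truncated Gaussian). Draw $X_1\sim\mu$ and repeat for $k=1,\dots,K$:

1. Propose $Y_k=rX_k+\sigma\zeta_k$ with a fresh $\zeta_k\sim\gamma$.
2. Evaluate $I_k=\mathbf 1_A(Y_k)$ and draw $U_k$ uniformly from $[0,1]$.
3. If $I_k=1$ and $U_k\le\alpha_0(X_k,Y_k)$, put $X_{k+1}=Y_k$. Otherwise put $X_{k+1}=X_k$.

A lower bound is most informative on benign targets, so we impose the following.

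**Assumption 1.2.** The set $A$ is closed and convex with $\gamma(A)\ge1/2$. In the case of pCN, moreover, the acceptance probability satisfies $q(A|x)\ge1/8$ at every $x\in A$.

For pCN, this assumption gives a dimension-free spectral gap and bounded importance weights. Yet we prove that the smallest achievable error $R(K,d)$ for $\mathcal E$ satisfies
$$
d^{-15}K^{-C/\sqrt{\log d}}\ \le\ R(K,d)\ \le\ CK^{-c/\log d}\tag{1}
$$
for large $d$ and all $K\le\exp(d^{1/11})$. In this range the Monte Carlo exponent $1/2$ is replaced by an exponent that tends to zero with the dimension. Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $r$ for pCN and only on $\ell$ for MALA.

Section 2 compares three estimators and gives the upper bound in (1). Section 3 contains the lower bound and the construction behind it. Earlier work is reviewed in Section 4 and open questions in Section 5. All proofs are in Appendix A.

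## 2 Estimators of the normalizing constant

**Definition 2.1.** The *record* of Algorithm 1.1 is $\omega=(X_1,(\zeta_k,U_k,I_k)_{k\le K})$, and $\mathbb P_A$ is its law. An *estimator* is any measurable, possibly randomized, function $\hat{\mathcal E}$ of the record. The *minimax error* $R(K,d)$ is the infimum of all $\delta$ for which some estimator satisfies
$$
\mathbb P_A\big[|\hat{\mathcal E}-\gamma(A)|\le\delta\big]\ge2/3
$$
for every $A$ fulfilling Assumption 1.2.

The record determines all states, all proposals, and the value of $\rho$ at each of them. The idealized and the implementable MCIS estimators of $\mathcal E$ are
$$
\mathcal E_K^{\rm IS}=\frac1K\sum_{k=1}^K\frac{\rho(Y_k)}{\rho_Y(Y_k)},\qquad
\hat{\mathcal E}_K^{\rm IS}=\frac1K\sum_{k=1}^K\frac{\rho(Y_k)}{\hat\rho_Y(Y_k)},
$$
where $\rho_Y=\int q(\cdot|x)\,\mathrm d\mu(x)$ and $\hat\rho_Y=K^{-1}\sum_kq(\cdot|X_k)$. Only the second is an estimator in the sense of Definition 2.1.

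**Proposition 2.2.** For pCN under Assumption 1.2:

(i) Every square integrable $F$ satisfies $\mathbb V\big[K^{-1}\sum_kF(X_k,Y_k)\big]\le C\,\mathbb E[F(X_1,Y_1)^2]/K$.

(ii) We have $\rho/\rho_Y\le8$ and $\mathbb E(\mathcal E_K^{\rm IS}-\mathcal E)^2\le C/K$.

(iii) For $A=\mathbb R^d$, where $\mathcal E=1$, we have $\mathbb P[\hat{\mathcal E}_K^{\rm IS}\ge1/4]\le2Ke^{-cd}$.

The exponential cost in (iii) can be avoided. Let $(h_\alpha)_{\alpha\in\mathbb N_0^d}$ be the orthonormal Hermite polynomials and let $m_\alpha=\mathbb E_\mu[h_\alpha]$. The pCN proposal operator has eigenfunctions $h_\alpha$ with eigenvalues $r^{|\alpha|}$, and $\mathbf 1_A=\mathcal E\sum_\alpha m_\alpha h_\alpha$. Hence
$$
\mathbb E[I_k]=\mathcal E\sum_\alpha r^{|\alpha|}m_\alpha^2,\qquad \sum_\alpha m_\alpha^2=\mathcal E^{-1}\le2 .\tag{2}
$$
The first sum equals $\mathbb E_\mu[\rho_Y/\gamma]$. We therefore replace the average of ratios in MCIS by a ratio of averages, and truncate the expansion of the proposal density:
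$$
\hat{\mathcal E}_{K,n}=\frac{K^{-1}\sum_kI_k}{\sum_{|\alpha|\le n}r^{|\alpha|}\hat m_\alpha^2},\qquad \hat m_\alpha=\frac1K\sum_{k=1}^Kh_\alpha(X_k).
$$

**Theorem 2.3** (upper bound). For pCN under Assumption 1.2, with $d\ge2$ and $n=\lfloor\log K/(2\log(d+1))\rfloor$,
$$
\mathbb E|\hat{\mathcal E}_{K,n}-\mathcal E|\le CK^{-c/\log d}.
$$

## 3 A lower bound for all estimators

### 3.1 The main result

Put $\kappa=\sqrt{\log d}$ for pCN and $\kappa=\log\log d$ for MALA.

**Theorem 3.1** (lower bound). For both samplers, all sufficiently large $d$ and all $1\le K\le\exp(d^{1/11})$,
$$
R(K,d)\ge d^{-15}K^{-C\kappa/\log d}.
$$

**Corollary 3.2.**

(i) For pCN and fixed $a>0$, the least $K$ with $R(K,d)\le d^{-a}$ lies between $\exp(c\log^{3/2}d)$ and $\exp(C\log^2d)$ for large $d$. Here the constants also depend on $a$.

(ii) For pCN and large $K$, $\sup_dR(K,d)\ge\exp(-C\log^{2/3}K)$.

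(iii) For MALA and large $d$, accuracy $d^{-16}$ requires $K\ge d^{\,c\log d/\log\log d}$.

Thus for neither sampler does a run of length polynomial in $d$ and $1/\delta$ determine $\mathcal E$ to within $\delta$.

The idea of the proof is that proposals are only ever made from points of $A$. The run measures how likely a point is to lie in $A$ *given that the point it was proposed from does*. We make a random set slightly smaller and compensate by a positive correlation between points exactly one step apart. We must do this without changing the correlation at any other distance that occurs in the run, and without losing convexity.

For the rest of this section $d$ is large, and all $o(1)$ terms are uniform in $K\le\exp(d^{1/11})$.

### 3.2 The tree of proposals

Set $Y_0=\zeta_0=X_1$ and $I_0=1$. For $k\ge1$, let the *parent* $p(k)$ be the index of the last proposal accepted before step $k$, or $0$ if there is none. This defines a tree on $\{0,\dots,K\}$ with
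$$
Y_k=rY_{p(k)}+\sigma\zeta_k,\qquad I_{p(k)}=1.\tag{3}
$$
Let $v=d^{-11/20}$ and $s(x)=v(|x|^2-d)$. We call a record *regular* if
$$
v\,\big|\langle\zeta_j,\zeta_k\rangle-d\,\mathbf 1_{j=k}\big|\le1\quad\text{and}\quad|s(Y_k)|\le1\qquad\text{for all }0\le j,k\le K.
$$
In a regular record, the cosines $u_{jk}=\langle Y_j,Y_k\rangle/(|Y_j||Y_k|)$ lie in the short intervals
$$
N_n=\{u:|u-r^n|\le d^{-1/10}(1-r^n)\},\qquad n\ge1 .
$$

**Lemma 3.3.** If the record is regular and $j\ne k$ are at distance $n$ in the tree, then $u_{jk}\in N_n$ and $|Y_j-Y_k|^2\ge cd^{2/3}$.

Let $\|b\|$ denote the sum of the absolute values of the coefficients of a polynomial $b$. This norm is submultiplicative. The next lemma provides a polynomial that recognizes the edges of the tree, with an error that decays much faster than its norm grows.

**Lemma 3.4.** There is a constant $C_1$ such that, for every integer $J\ge1$, some real polynomial $f$ has the following properties:

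(i) $f$ is divisible by $u^J$, $f(1)=0$, $\deg f\le J\sqrt d$ and $\|f\|\le e^{C_1\kappa J}$.

(ii) $|f-1|\le d^{-J/40}$ on $N_1$, and $|f|\le d^{-J/40}$ on $N_n$ for all $n\ge2$.

We fix
$$
J=100+\Big\lceil\frac{120\log K}{\log d}\Big\rceil,\qquad\varepsilon=d^{-14}e^{-C_1\kappa J},\qquad g(u)=\varepsilon f(u)=\sum_{i=J}^dg_iu^i .
$$
Then $\|g\|\le d^{-14}$. Since $\kappa=o(\log d)$,
$$
\varepsilon/10\ge d^{-15}K^{-C\kappa/\log d},\qquad K^2d^{-J/40}=o(1),\qquad d^{-J/3}=o(\varepsilon^2).\tag{4}
$$
A quantity is called *negligible* if it is $O(\exp(-cd^{1/10}))$. It remains so after multiplication by fixed powers of $d$, $K$ and $1/\varepsilon$.

### 3.3 A family of random convex sets

Let $T_i$, $J\le i\le d$, be independent tensors of order $i$ on $\mathbb R^d$ with independent standard normal entries. For $\tau\in[0,1]$ and $g_i^-=\max\{-g_i,0\}$, define
$$
G_\tau(y)=\sum_i\sqrt{g_i^-+\tau g_i}\;\langle T_i,y^{\otimes i}\rangle .
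$$
On the unit sphere this is a centered Gaussian field with covariance $\Sigma_\tau(\langle y,y'\rangle)$, where
$$
\Sigma_\tau(u)=\sum_i(g_i^-+\tau g_i)u^i,\qquad\partial_\tau\Sigma_\tau=g .
$$
Its variance does not depend on $\tau$, because $g(1)=0$. Let $\mathcal G$ be the event that $|\langle T_i,y_1\otimes\dots\otimes y_i\rangle|\le2d^2$ for all $i$ and all unit vectors $y_1,\dots,y_i$.

Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put
$$
\Lambda_\tau(x)=\tfrac14e^{s(x)}+\chi(s(x))\big(\tau\varepsilon+G_\tau(x/|x|)\big).
$$
Let $\Pi$ be an independent Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity measure $\lambda=\mathcal N(0,vI_d)\otimes\mathrm{Leb}$. On $\mathcal G$ define
$$
D_x=\big\{(a,t):t<\Lambda_\tau(x)\,e^{\langle a,x\rangle-v|x|^2/2}\big\},\qquad A_\tau=\{x:\Pi\cap D_x=\emptyset\},
$$
and put $A_\tau=\emptyset$ outside $\mathcal G$.

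The next two propositions show that $A_0$ and $A_1$ have different Gaussian measures but produce almost the same records.

**Proposition 3.5.** The set $A_\tau$ is closed and convex. There is a number $z=e^{-1/4}+o(1)$, independent of $\tau$, such that
$$
\mathbb E\big(\gamma(A_\tau)-ze^{-\tau\varepsilon}\big)^2=o(\varepsilon^2).
$$

**Proposition 3.6.** The finite measures $Q_\tau=\mathbb E[\gamma(A_\tau)\,\mathbb P_{A_\tau}]$ on records satisfy $\|Q_0-Q_1\|_{\rm TV}=o(1)$.

For pCN we finally remove the points at which the chain could get stuck.

**Lemma 3.7.** For pCN there is a closed convex set $A_\tau^*\subseteq A_\tau$ such that $q(A_\tau^*|x)\ge1/8$ for all $x\in A_\tau^*$ and $\mathbb E\gamma(A_\tau\setminus A_\tau^*)$ is negligible.

### 3.4 Random step sizes

The construction exploits the fact that a fixed step size probes only a discrete set of distances. This hypothesis cannot be dropped.

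**Proposition 3.8.** Fix $0<r_1<r_2<1$. Modify pCN so that each step, independently with probability $1/2$, uses a recorded uniform draw from $[r_1,r_2]$ in place of $r$. Then some estimator satisfies $\mathbb E|\hat{\mathcal E}-\mathcal E|\le CK^{-c}$ for all $d$ and all $A$ fulfilling Assumption 1.2. The constants depend only on $r,r_1,r_2$.

## 4 Related work

Schuster and Klebanov (2021) and Rudolf and Sprungk (2020) prove limit theorems for reweighted MH proposals with a fixed target. Aeckerle-Willems et al. (2026) give finite-sample bounds for a two-stage scheme, in which new points are drawn from a density estimate. Their Proposition 4.4 is a lower bound for one such estimator. Theorem 3.1 applies to every function of the run. Identity (2) is of the bridge sampling type used by Meng and Wong (1996) and Chib and Jeliazkov (2001). Hermite expansions of Gaussians with an unknown truncation appear in Kontonis et al. (2019).

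The closest lower bound is due to Eldan (2011): $\exp(d^c)$ independent uniform points do not determine the volume of a convex body, even within a large factor. Estimators in his model see neither a point outside the body nor two correlated points. An MH run supplies both, and Theorem 2.3 shows that in our setting a polynomially long pCN run achieves any constant accuracy. From Eldan we take the plan of comparing two random convex sets obtained by Poisson deletions; see also the random polytopes of Nazarov (2003). Our parametrization of the deletions is the spectral representation of max-stable processes (de Haan, 1984). The new ingredients are the Gaussian perturbation of the deletion intensity and the cancellation along the edges of the tree.

Ge et al. (2020) prove polynomial upper and lower bounds for normalizing constants of smooth strongly log-concave targets when queries can be chosen freely. Block and Shetty (2026) treat independent draws from a proposal distribution. Ben-Hamou et al. (2018) study how long a random walk needs to estimate the size of an unknown graph, where no ambient geometry is visible. We know of no earlier superpolynomial lower bound for the complete record of a rapidly mixing MH chain on log-concave targets.

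Building indistinguishable priors from extremal polynomials is a standard technique (Wu and Yang, 2016). So is the use of analytic continuation for extrapolation problems such as the one in Proposition 3.8 (Polyanskiy et al., 2017).

## 5 Conclusion and outlook

For pCN on truncated Gaussians, the cost of MCIS at inverse polynomial accuracy can be reduced from exponential to quasi-polynomial, but no estimator reduces it to polynomial. The obstacle is neither slow mixing nor heavy-tailed weights. Nor are the targets difficult, since $K$ independent draws from $\gamma$ would give error $O(K^{-1/2})$. The dimension-free rate of idealized MCIS depends on information in $\rho_Y$ that the run does not contain.

Several questions remain open. We have not closed the gap between the powers $3/2$ and $2$ in Corollary 3.2(i), and we give no upper bound for MALA. Our lower bound uses hard constraints, so it does not cover smooth targets. It also does not cover random walk MH at its usual scaling, whose steps are too short for our deletions to decorrelate.

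## References

Aeckerle-Willems, C., Klebanov, I. and Weissmann, S. (2026). Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

Ben-Hamou, A., Oliveira, R. I. and Peres, Y. (2018). Estimating graph parameters with random walks. *Math. Stat. Learn.* 1.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Chib, S. and Jeliazkov, I. (2001). Marginal likelihood from the Metropolis–Hastings output. *J. Amer. Statist. Assoc.* 96.

Cotter, S. L., Roberts, G. O., Stuart, A. M. and White, D. (2013). MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.* 28.

Cousins, B. and Vempala, S. (2014). A cubic algorithm for computing Gaussian volume. *SODA*.

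de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12.

Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* 46.

Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*.

Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. *FOCS*.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* 309.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity. *Statist. Sinica* 6.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.

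Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Roberts, G. O. and Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60.

Rudolf, D. and Sprungk, B. (2020). On a Metropolis–Hastings importance sampling estimator. *Electron. J. Stat.* 14.

Schuster, I. and Klebanov, I. (2021). Markov chain importance sampling – a highly efficient estimator for MCMC. *J. Comput. Graph. Statist.* 30. arXiv:1805.07179.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

## A Proofs

We use Bernstein's inequality, Gaussian concentration, the Sudakov–Fernique inequality and Gaussian interpolation in their textbook forms (Vershynin, 2018).

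**Proof of Proposition 2.2.** (i) We follow the conductance method of Lovász and Simonovits (1993). Since $\mu$ is a standard Gaussian conditioned on a convex set, every measurable partition $A=S_1\cup S_2\cup S_3$ satisfies
$$
\mu(S_3)\ge c\operatorname{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}
$$
with an absolute constant $c$ (Bakry and Ledoux, 1996; Cousins and Vempala, 2014).

Let $P$ be the transition kernel. If $x,x'\in A$ and $|x-x'|\le\sigma/8$, their proposal distributions are within $1/16$ in total variation. By Assumption 1.2, $P(x,\cdot)$ and $P(x',\cdot)$ then have common mass at least $1/16$. Given $S\subseteq A$, the sets
$$
S_1=\{x\in S:P(x,A\setminus S)<1/32\},\qquad S_2=\{x\in A\setminus S:P(x,S)<1/32\}
$$
are therefore at distance at least $\sigma/8$. Reversibility and the isoperimetric inequality give
$$
\int_SP(x,A\setminus S)\,\mathrm d\mu\ge\mu(S_3)/64\ge c\min\{\mu(S),\mu(A\setminus S)\}.
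$$
By Cheeger's inequality (Lawler and Sokal, 1988), $P$ has spectral gap at least $c$. It is positive semidefinite, being the sum of a compression of the proposal operator and a nonnegative multiplication operator. Its norm on centered functions is thus at most $1-c$.

For centered $F$ let $\bar F(x)=\mathbb E[F(X_1,Y_1)|X_1=x]$. The autocovariance at lag $j\ge1$ equals $\mathbb E[F(X_1,Y_1)\,P^{j-1}\bar F(X_2)]$, which is at most $(1-c)^{j-1}\mathbb EF^2$ in absolute value. Summing over $j$ proves (i).

(ii) Reversibility of $q$ with respect to $\gamma$ gives $\rho_Y(y)=\gamma(y)q(A|y)/\mathcal E$. Hence $\rho/\rho_Y=\mathcal E\mathbf 1_A/q(A|\cdot)\le8$. The estimator is unbiased, and (i) applies.

(iii) Since $\hat\rho_Y(Y_k)\ge q(Y_k|X_k)/K$, subadditivity of the square root yields
$$
\mathbb E\sqrt{\hat{\mathcal E}_K^{\rm IS}}\le K\iint\gamma(x)\sqrt{\gamma(y)q(y|x)}\,\mathrm dx\,\mathrm dy=K\Big(\frac{1-r^2}{(1-r^2/4)^2}\Big)^{d/4}\le Ke^{-cd}.
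$$
Now apply Markov's inequality. ∎

**Proof of Theorem 2.3.** We have $\mathbb E_\mu h_\alpha^2\le2$, and there are at most $(d+1)^n\le\sqrt K$ indices with $|\alpha|\le n$. By Proposition 2.2(i), $\Delta=\sum_{|\alpha|\le n}(\hat m_\alpha-m_\alpha)^2$ has mean at most $CK^{-1/2}$.

By (2) and the Cauchy–Schwarz inequality, the denominator of $\hat{\mathcal E}_{K,n}$ differs from $\sum_\alpha r^{|\alpha|}m_\alpha^2$ by at most $2r^{n+1}+2\sqrt{2\Delta}+\Delta$. Both quantities are at least $1$, because $\hat m_0=m_0=1$. The numerator lies in $[0,1]$ and has variance at most $C/K$. Therefore
$$
\mathbb E|\hat{\mathcal E}_{K,n}-\mathcal E|\le CK^{-1/4}+2r^{n+1}\le CK^{-c/\log d}.\qquad∎
$$

**Proof of Lemma 3.3.** Iterating (3) gives $Y_j-Y_k=\sum_iw_i\zeta_i$. The nonzero coefficients consist of $w_0$ and at most three geometric progressions with ratio $r$. One runs along the common ancestors of $j$ and $k$, and one along each branch. A finite geometric progression with ratio $r$ has squared $\ell^1$ norm at most $2/(1-r)$ times its squared $\ell^2$ norm. Thus $\|w\|_1^2\le8\|w\|_2^2/(1-r)$. Regularity and $1-r\ge cd^{-1/3}$ give
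$$
|Y_j-Y_k|^2=d\|w\|_2^2+O(d^{11/20}\|w\|_1^2)=d\|w\|_2^2\big(1+O(d^{-7/60})\big).
$$

Consider the scalar recursion (3) on the same fixed tree, with independent standard normal innovations and root variance $V=\sigma^2/(1-r^2)$. It is stationary, with correlation $r^n$ at distance $n$. Hence
$$
Vw_0^2+\sum_{i\ge1}w_i^2=2V(1-r^n).
$$
We have $V=1$ for pCN and $V=1+O(d^{-1/3})$ for MALA. It follows that
$$
|Y_j-Y_k|^2=2d(1-r^n)\big(1+O(d^{-7/60})\big)\ge cd^{2/3}.
$$
Finally, $|Y_j|$ and $|Y_k|$ both equal $\sqrt d+O(d^{1/20})$, so
$$
1-u_{jk}=\frac{|Y_j-Y_k|^2-(|Y_j|-|Y_k|)^2}{2|Y_j||Y_k|}=(1-r^n)\big(1+O(d^{-7/60})\big).
$$
Since $7/60>1/10$, we obtain $u_{jk}\in N_n$. ∎

**Proof of Lemma 3.4.** We first construct a polynomial $b$ with $b(0)=b(1)=0$, $\deg b\le\sqrt d/2$, $\|b\|\le e^{C\kappa}$ and
$$
|b-\mathbf 1_{n=1}|\le d^{-1/20}\quad\text{on }N_n,\ n\ge1.\tag{5}
$$
We use repeatedly that $|b'|\le\|b\|\deg b$ on $[-1,1]$.

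*pCN.* Let $L=\lceil\sqrt{\log d/\log(1/r)}\,\rceil$ and
$$
b(u)=\frac{u(1-u)}{r(1-r)}\prod_{j=2}^L\frac{u-r^j}{r-r^j}.
$$
All denominators are at least $r(1-r)$, so $\|b\|\le C^L=d^{o(1)}$. We have $b(r)=1$ and $b(r^n)=0$ for $2\le n\le L$. For $n>L$,
$$
|b(r^n)|\le C^Lr^{1+2+\dots+L}\le C^Ld^{-1/2}.
$$
On each $N_n$, the polynomial varies by at most $d^{-1/10+o(1)}$. This proves (5).

*MALA.* Let $L=\lceil\log d\rceil$ and $M=\{i\in\mathbb N:(8L^2)^{-1}\le r^i\le1/2\}$. Every point of $[0,1/2]$ is within $(8L^2)^{-1}+\theta$ of some $r^i$ with $i\in M$. For a polynomial $\psi$ of degree at most $L$, Markov's polynomial inequality gives $\max|\psi'|\le4L^2\max|\psi|$ on $[0,1/2]$. Consequently,
$$
\max_{[0,1/2]}|\psi|\le3\max_{i\in M}|\psi(r^i)|,\qquad|\psi'(0)|\le12L^2\max_{i\in M}|\psi(r^i)|.
$$
By the Hahn–Banach theorem there are real numbers $b_i$ with $\sum_{i\in M}|b_i|\le12L^2$ such that $\psi'(0)=\sum_{i\in M}b_i\psi(r^i)$ for all these $\psi$.

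Put $b(u)=\sum_{i\in M}b_iu^i$. Then $b(0)=0$ and $\deg b\le\log(8L^2)/\theta$. The choice $\psi(t)=t^n$ shows that $b(r^n)=\mathbf 1_{n=1}$ for $0\le n\le L$. For $1\le n\le L$, the interval $N_n$ has radius at most $d^{-1/10}L\theta$, so the error in (5) is at most $12L^3\log(8L^2)d^{-1/10}$. For $n>L$ and $u\in N_n$ we have
$$
|u|\le r^L+d^{-1/10}(1-r^L)\le r^{L/2},
$$
where the last step uses $r^{L/2}\to1$. Hence $|b(u)|\le12L^22^{-L/2}$, and (5) follows.

*Amplification.* In both cases let
$$
f=\sum_{i=J}^{2J}\binom{2J}ib^i(1-b)^{2J-i}.
$$
This polynomial is divisible by $b^J$ and satisfies $\|f\|\le(1+2\|b\|)^{2J}$, which gives (i). Where $|b|\le1$ we have $|f|\le(8|b|)^J$. Since $1-f$ is the same sum over $i<J$, we have $|1-f|\le(8|1-b|)^J$ where $|1-b|\le1$. Thus (5) implies (ii). ∎

**Proof of Proposition 3.5.** *Size of the field.* For unit vectors,
$$
|y_1\otimes\dots\otimes y_i-y_1'\otimes\dots\otimes y_i'|^2\le i\sum_l|y_l-y_l'|^2 .
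$$
The Sudakov–Fernique inequality therefore bounds $\mathbb E\sup\langle T_i,y_1\otimes\dots\otimes y_i\rangle$ by $i^{3/2}\sqrt d\le d^2$. By Gaussian concentration, $\mathbb P[\mathcal G^c]$ is negligible.

The sum defining $G_\tau$ has at most $d$ terms, each with degree at most $d$ and prefactor at most $d^{-7}$. On $\mathcal G$, the value, the gradient and the Hessian (in operator norm) of $G_\tau$ are thus at most $2d^{-2}$ on the unit ball. In particular,
$$
0.09\le\Lambda_\tau\le0.7\quad\text{on the shell }\mathcal S=\{|s|\le1\}.\tag{6}
$$

*Convexity.* On $\mathcal G$ write
$$
\log\Lambda_\tau=s-\log4+\log(1+H),\qquad H=4e^{-s}\chi(s)\big(\tau\varepsilon+G_\tau(x/|x|)\big).
$$
The maps $s$ and $x/|x|$ have uniformly bounded first and second derivatives on $\{|s|\le2\}$. Hence $H$, its gradient and its Hessian are $O(d^{-2})$ on $\mathbb R^d$. The Hessian of $\log\Lambda_\tau(x)-v|x|^2/2$ is then at least $(v-O(d^{-2}))I_d$, so this function is convex. It follows that
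$$
A_\tau=\bigcap_{(a,t)\in\Pi}\big\{x:\log\Lambda_\tau(x)-v|x|^2/2+\langle a,x\rangle\le\log t\big\}
$$
is closed and convex.

*Gaussian measure.* Gaussian integration and the inequality $\min\{a,b\}\le\sqrt{ab}$ give, on $\mathcal G$,
$$
\lambda(D_x)=\Lambda_\tau(x),\qquad\lambda(D_x\cap D_y)\le\sqrt{\Lambda_\tau(x)\Lambda_\tau(y)}\;e^{-v|x-y|^2/8}.\tag{7}
$$
Put $Z(x)=\exp(-e^{s(x)}/4+\Sigma_0(1)/2)$ and $z=\int_{\mathcal S}Z\,\mathrm d\gamma$. Under $\gamma$ we have $s\to0$ in probability, so $z=e^{-1/4}+o(1)$.

Let $x,y\in\mathcal S$ have cosine $u$ with $|u|\le d^{-1/3}$. All other pairs have negligible $\gamma\otimes\gamma$ measure. By (6), (7) and the Gaussian moment generating function, up to negligible errors,
$$
\mathbb P[x\in A_\tau]=e^{-\tau\varepsilon}Z(x),\qquad\mathbb P[x,y\in A_\tau]=e^{-2\tau\varepsilon}Z(x)Z(y)e^{\Sigma_\tau(u)}.
$$
Here the contribution of $\mathcal G^c$ to the exponential moments is negligible by the Cauchy–Schwarz inequality.

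Since $\Sigma_\tau$ is divisible by $u^J$ and $\|\Sigma_\tau\|\le1$, we have $|\Sigma_\tau(u)|\le d^{-J/3}$. Integration over $x$ and $y$ bounds the mean square in the statement by $Cd^{-J/3}$ plus a negligible term. This is $o(\varepsilon^2)$ by (4). ∎

**Proof of Proposition 3.6.** Let $\nu$ be the product of the standard Gaussian laws for $\zeta_0,\dots,\zeta_K$, the uniform laws for $U_1,\dots,U_K$, and counting measure for $(I_1,\dots,I_K)$. The points $Y_k$ and the tree are functions of the record that do not involve $A$. The $\nu$-density of $Q_\tau$ at a record is therefore
$$
\mathbb P\big[\mathbf 1_{A_\tau}(Y_k)=I_k\text{ for }0\le k\le K\big],\tag{8}
$$
where the record is held fixed and the probability refers to $A_\tau$.

*Step 1: a model with independent coins.* Fix a smooth function $\phi_1\colon\mathbb R\to[0.01,0.99]$ with bounded derivatives and $\phi_1(t)=e^{-t}$ on $[0.05,1]$. Put $\phi_0=1-\phi_1$ and
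$$
\Phi_\tau(\omega)=\prod_{k=0}^K\phi_{I_k}(\Lambda_\tau(Y_k)),\qquad\mathrm d\tilde Q_\tau=\mathbb E[\Phi_\tau]\,\mathrm d\nu .
$$
For fixed tensors, $\Phi_\tau\,\mathrm d\nu$ describes the following experiment. Draw $X_1\sim\gamma$ and abort with probability $\phi_0(\Lambda_\tau(X_1))$. Otherwise run Algorithm 1.1, drawing each $I_k$ as a fresh coin with success probability $\phi_1(\Lambda_\tau(Y_k))$. In particular,
$$
\int\Phi_\tau\,\mathrm d\nu\le1\quad\text{for every value of the tensors},\tag{9}
$$
and $\tilde Q_\tau$ has total mass $e^{-1/4}+o(1)$.

The chain in this experiment is reversible with respect to its initial measure $\phi_1(\Lambda_\tau)\gamma\le\gamma$. The law of each $Y_k$, $k\ge1$, is thus dominated by $\mathcal N(0,(r^2+\sigma^2)I_d)$, where $r^2+\sigma^2=1+O(d^{-2/3})$. The joint law of the $\zeta_k$ is dominated by that of independent standard Gaussians. By Bernstein's inequality and a union bound, irregular records have negligible $\tilde Q_\tau$ measure.

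*Step 2: comparison with the convex set.* Fix a regular record and tensors in $\mathcal G$. Let $O=\bigcup_{j<k}(D_{Y_j}\cap D_{Y_k})$. By (6), (7) and Lemma 3.3, $\beta=\lambda(O)\le K^2\exp(-cd^{7/60})$ is negligible.

The sets $O$ and $D_{Y_k}\setminus O$, $0\le k\le K$, are disjoint, and $\lambda(D_{Y_k}\setminus O)$ is within $\beta$ of $\Lambda_\tau(Y_k)$. Restricting to the event $\Pi\cap O=\emptyset$ shows that the conditional probability of the event in (8) is at least
$$
e^{-\beta}\prod_{k=0}^K\phi_{I_k}\big(\lambda(D_{Y_k}\setminus O)\big)\ge e^{-\beta}(1-C\beta)^{K+1}\Phi_\tau=(1-o(1))\Phi_\tau .
$$
Thus $Q_\tau$ dominates a part of $\tilde Q_\tau$ that carries all but $o(1)$ of its mass. By Proposition 3.5, the total masses of the two measures differ by $o(1)$. Hence $\|Q_\tau-\tilde Q_\tau\|_{\rm TV}=o(1)$.

*Step 3: cancellation along the tree.* Fix a regular record. The vector $(\Lambda_\tau(Y_k))_k$ is Gaussian. The $\tau$-derivative of each mean is $\varepsilon$. The $\tau$-derivative of the covariance matrix has entries $g(u_{jk})$, which vanish on the diagonal. Gaussian interpolation gives
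$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E[\Phi_\tau]=\mathbb E[\Phi_\tau W],\qquad W=\varepsilon\sum_{k=0}^K\xi_k+\sum_{j<k}g(u_{jk})\,\xi_j\xi_k ,
$$
where $\xi_k=(\log\phi_{I_k})'(\Lambda_\tau(Y_k))$ is bounded by a constant.

By Lemmas 3.3 and 3.4, $g(u_{jk})$ is within $d^{-J/40}$ of $\varepsilon$ on the edges of the tree, and within $d^{-J/40}$ of zero on all other pairs. Therefore
$$
W=\varepsilon\xi_0+\varepsilon\sum_{k=1}^K\xi_k\big(1+\xi_{p(k)}\big)+O(K^2d^{-J/40}).
$$
Every parent has $I_{p(k)}=1$. On $\mathcal G$, the bounds (6) and the choice of $\phi_1$ then give $\xi_{p(k)}=-1$, so the whole sum vanishes. By (4), $W=o(1)$ uniformly on $\mathcal G$, while $|W|\le CK^2$ always. Using (9), we obtain
$$
\int_{\rm regular}\big|\mathbb E[\Phi_1]-\mathbb E[\Phi_0]\big|\,\mathrm d\nu\le o(1)+CK^2\,\mathbb P[\mathcal G^c]=o(1).
$$
Together with Steps 1 and 2, this proves the claim. ∎

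**Proof of Lemma 3.7.** Let $\beta=\gamma\{x\in A_\tau:q(A_\tau|x)<1/2\}$. We first show that $\mathbb E\beta$ is negligible.

Fix tensors in $\mathcal G$ and a point $x$ with $|s(x)|\le1/4$. The remaining points have negligible Gaussian measure. Except with negligible probability, two independent proposals $Y,Y'$ from $x$ satisfy $|s(Y)|,|s(Y')|\le1/2$ and $|Y-Y'|^2\ge cd$. By (7), the random variable $q(A_\tau|x)$ therefore has mean at least $\exp(-\sqrt e/4)-o(1)\ge0.6$ and negligible variance. Chebyshev's inequality and integration over $x$ show that $\mathbb E\beta$ is negligible.

Now define
$$
C_0=A_\tau,\qquad C_{i+1}=\{x\in C_i:q(C_i|x)\ge1/8\},\qquad A_\tau^*=\bigcap_iC_i .
$$
If $C_i$ is closed and convex, then $q(C_i|\cdot)$ is continuous and, by Prékopa's theorem, log-concave. By induction, all these sets are closed and convex. For $x\in A_\tau^*$ we have $q(A_\tau^*|x)=\lim_iq(C_i|x)\ge1/8$.

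Put $B_i=C_i\setminus C_{i+1}$ and $B=\bigcup_iB_i=A_\tau\setminus A_\tau^*$. The set $B\times A_\tau$ is covered by the sets $B_i\times C_i$ and $C_i\times B_i$. Since the measure $\gamma(\mathrm dx)q(\mathrm dy|x)$ is symmetric,
$$
\tfrac12(\gamma(B)-\beta)\le\int_Bq(A_\tau|x)\,\mathrm d\gamma\le2\sum_i\int_{B_i}q(C_i|x)\,\mathrm d\gamma\le\tfrac14\gamma(B).
$$
Hence $\gamma(B)\le2\beta$. ∎

**Proof of Theorem 3.1.** For MALA put $A_\tau^*=A_\tau$. For both samplers let $Q_\tau^*=\mathbb E[\gamma(A_\tau^*)\mathbb P_{A_\tau^*}]$.

In the case of pCN, runs on $A_\tau$ and $A_\tau^*$ driven by the same randomness agree unless some $Y_k$, $0\le k\le K$, falls in $A_\tau\setminus A_\tau^*$. Under $\gamma(A_\tau)\mathbb P_{A_\tau}$, the law of each $Y_k$ is dominated by $\gamma$. Lemma 3.7 and a union bound show that $\|Q_\tau^*-Q_\tau\|_{\rm TV}$ is negligible.

By Propositions 3.5 and 3.6, for both samplers $\|Q_0^*-Q_1^*\|_{\rm TV}=o(1)$, and both measures have mass $e^{-1/4}+o(1)$. Moreover, with probability $1-o(1)$, the set $A_\tau^*$ fulfills Assumption 1.2 and
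$$
|\gamma(A_\tau^*)-ze^{-\tau\varepsilon}|\le\varepsilon/10 .
$$

Suppose that some estimator has error at most $\varepsilon/10$ with probability at least $2/3$ for every admissible set. Append its internal randomness, if any, to the record. The events
$$
E_\tau=\{|\hat{\mathcal E}-ze^{-\tau\varepsilon}|\le\varepsilon/5\},\qquad\tau=0,1,
$$
are disjoint, since $z(1-e^{-\varepsilon})\ge\varepsilon/2$. They satisfy $Q_\tau^*(E_\tau)\ge\frac23e^{-1/4}-o(1)$. Hence
$$
e^{-1/4}+o(1)\ge Q_0^*(E_0)+Q_0^*(E_1)\ge\tfrac43e^{-1/4}-o(1),
$$
which is false for large $d$. Thus $R(K,d)\ge\varepsilon/10$, and (4) completes the proof. ∎

**Proof of Corollary 3.2.** For pCN, $R(K,d)$ is nondecreasing in $d$. Indeed, if $A\subseteq\mathbb R^{d'}$ is admissible, so is $A\times\mathbb R^{d-d'}$. A record for the latter set is obtained by appending independent Gaussian coordinates to $X_1$ and to the $\zeta_k$.

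For (i), apply Theorem 3.1 in dimension $d'=\lfloor d^{\min\{1,a/30\}}\rfloor$. If $\log K\le c\log^{3/2}d$ with $c$ small enough, it gives
$$
R(K,d)\ge d^{-a/2}K^{-C/\sqrt{\log d}}>d^{-a}.
$$
The upper bound follows from Theorem 2.3 and Markov's inequality.

For (ii), apply Theorem 3.1 with $d=\lceil\exp(\log^{2/3}K)\rceil$.

For (iii), the bound in Theorem 3.1 exceeds $d^{-16}$ whenever $C\log K\log\log d<\log^2d$. ∎
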